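# Exact and Minimax Tests of No Treatment Effect under a Distributional Difference-in-Differences Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a departure from "no treatment effect" can be detected in the distributional Difference-in-Differences model, where the untreated drift is an unknown increasing map. Suppose there are $n$ treated units and $m\ge n$ controls, and the treated-to-control density ratio is $s$-Hölder on the rank scale. Up to logarithms, the minimax total variation separation from the null is
$$\max\{n^{-2s/(4s+1)},\ (n^2m)^{-s/(4s+3)}\}.$$
The first term is the classical two-sample rate. The second is the cost of the unknown drift, and for equal group sizes it dominates exactly when $s<3/4$. We attain the rate, without knowing $s$, by a rank test that aligns binary words. Its rejection probability equals the nominal level at every null and every sample size. We also find the minimax rate for the size of the effect, and show that additional periods eventually stop helping. For outcomes of dimension two or more, we prove that every exact test has power equal to its level.

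## 1 Introduction

Difference-in-Differences (DiD) compares how a treated group and a control group change between a pre-treatment period $t=0$ and a post-treatment period $t=1$. Write $\mu_t$ and $\mu_t^*$ for the outcome laws of the control and treated groups. The classical design assumes that, without treatment, both means would move by the same amount. The changes-in-changes model of Athey and Imbens (2006) assumes instead that both laws would be moved by the same increasing map. The control group identifies this drift as the optimal transport map $\theta=F_{\mu_1}^{-1}\circ F_{\mu_0}$, and the hypothesis of no effect becomes
$$H_0:\ \mu_1^*=\theta_\#\mu_0^*. \tag{1}$$
Torous, Gunsilius and Rigollet (2024) extended the model to vector outcomes through Brenier maps.

Bhattacharjee, Li and Xue (2026) asked for an omnibus test of (1) with a power theory and a finite-sample calibration. They proposed a kernel statistic and studied its null limit and its local power against location shifts. Their calibration is asymptotic, as is the inference of Athey and Imbens (2006) and Sun and Tchetgen Tchetgen (2025). These results do not say which effects can be detected by the best test.

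If $\theta$ were known, (1) would be a two-sample problem. The optimal separation over $s$-smooth alternatives would then be $n^{-2s/(4s+1)}$ (Ingster, 1987; Arias-Castro, Pelletier and Saligrama, 2018), a rate attained by tuned kernel tests (Li and Yuan, 2024). Since $\theta$ can be estimated at the parametric rate, one might expect the same answer when it is unknown. We therefore ask:

> *Can the hypothesis (1) be tested at an exact level, and what does not knowing the drift cost in power?*

We make four contributions.

First, we construct a test whose rejection probability is exactly $\alpha$ at every null. It needs no smoothness, moments or density estimates, and it allows any dependence between a unit's two outcomes.

Second, and most importantly, we prove that this test is minimax optimal up to logarithms, for all smoothness levels at once. The unknown drift is free when $m\ge n^{4/(4s+1)}$, and otherwise it changes the exponent. For $m=n$ the rates are as follows.

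| Separation in total variation | $s\ge 3/4$ | $s<3/4$ |
|---|---|---|
| Drift known | $n^{-2s/(4s+1)}$ | $n^{-2s/(4s+1)}$ |
| Distance from the null | $n^{-2s/(4s+1)}$ | $n^{-3s/(4s+3)}$ |
| Size of the effect | $n^{-2s/(4s+1)}$ | $n^{-s/2}$ |

Third, for $s\le3/4$ we find the rate when there are $T$ periods on each side of treatment. It improves with $T$ until it reaches $n^{-s/(s+1)}$, and no polynomial number of further periods helps.

Fourth, we show that exact inference is a one-dimensional phenomenon. In the multivariate model no exact or unbiased test has any power. This complements the asymptotic theory for multivariate transport in González-Sanz, Mordant and Sheng (2026) and Kono (2026).

Several ingredients have precedents. Hypothesis (1) says that two ROC curves coincide, a problem for which Venkatraman (2000) permutes individual ranks. We permute whole batches, in the spirit of Hoeffding (1952) and Canay, Romano and Shaikh (2017). Our statistic combines a debiased chi-square (Ingster, 1987; Chan et al., 2014) with dynamic time warping (Sakoe and Chiba, 1978). Blockwise alignment also appears in trace reconstruction (Holden, Pemantle and Peres, 2018), and Collier and Dalalyan (2015) test equality of curves up to one global shift. Our lower bound borrows from Bandeira, Niles-Weed and Rigollet (2020) the observation that narrow-band signals can share many shift-averaged moments. To our knowledge, the rates that involve the drift and the impossibility theorem are new.

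Section 2 formulates the problem, Section 3 gives the test and the results, and Section 4 concludes. All proofs are in the supplement.

## 2 Problem Formulation

We observe $m$ i.i.d. control units and, independently, $n$ i.i.d. treated units. Each unit has an outcome in both periods, with arbitrary dependence. Repeated cross-sections are the case of independent periods. We take $n\le m$. When the two groups have mutually absolutely continuous laws, (1) is symmetric in the groups, so their labels can be exchanged.

**Assumption 1.** The laws $\mu_0,\mu_1$ have no atoms, and $\mu_t^*\ll\mu_t$ for $t=0,1$.

Let $\mathcal M$ be the set of such quadruples $(\mu_0,\mu_1,\mu_0^*,\mu_1^*)$, and let $\mathcal M_0$ consist of those satisfying (1). If $Y\sim\mu_t^*$, its control rank $F_{\mu_t}(Y)$ has a density $r_t$ on $[0,1]$, with distribution function $R_t$. We call $r_t$ the *relative density*. The laws $\theta_\#\mu_0^*$ and $\mu_1^*$ are the images of $r_0$ and $r_1$ under $F_{\mu_1}^{-1}$. Hence $H_0$ holds if and only if $r_0=r_1$.

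**Definition 2.1.** The *effect size* and the *distance from the null* are
$$\Delta_{\rm eff}=\mathrm{TV}(\mu_1^*,\theta_\#\mu_0^*)=\tfrac12\|r_1-r_0\|_1,$$
$$\Delta_{\rm null}=\inf_{(\nu_0,\nu_1,\nu_0^*,\nu_1^*)\in\mathcal M_0}\ \sum_{t=0,1}\{\mathrm{TV}(\mu_t,\nu_t)+\mathrm{TV}(\mu_t^*,\nu_t^*)\}.$$

The effect size is the smallest fraction of treated units whose outcomes the treatment must have changed. The distance from the null is the total mass that must be altered to remove all evidence of an effect. Clearly $\Delta_{\rm null}\le\Delta_{\rm eff}$.

For $s>0$ and $L>1$, let $\mathcal M^s(L)$ be the part of $\mathcal M$ on which $r_0$ and $r_1$ have Hölder $C^s[0,1]$ norm at most $L$. Like the model itself, this class is invariant under increasing changes of the outcome scale in either period. Define
$$\epsilon_{\rm null}=\max\{n^{-\frac{2s}{4s+1}},\,(n^2m)^{-\frac{s}{4s+3}}\},\qquad \epsilon_{\rm eff}=\max\{n^{-\frac{2s}{4s+1}},\,m^{-\frac s2}\}.$$
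Both equal their first term when $m\ge n^{4/(4s+1)}$. Our test therefore discards controls beyond $n^4$, and in its definition and analysis we assume $m\le n^4$.

## 3 Test of No Treatment Effect

### 3.1 The test statistic

**Words.** Put $\varrho=n/(n+m)$ and fix an integer $B\ge2$. Divide half of the units of each group into $2B$ batches of equal composition, discarding any remainder. Keep only the period-0 outcomes of the first $B$ batches and only the period-1 outcomes of the others.

Let $N$ be the largest power of two not exceeding $(n+m)/(16B)$. In each batch, independently, draw $N_1\sim\mathrm{Bin}(N,\varrho)$ and take $N_1$ treated and $N-N_1$ control outcomes. Sort them, and record 1 for a treated outcome and 0 for a control outcome. This gives a *word* $X\in\{0,1\}^N$. If the batch has too few units, the word is set to zero.

**A global dissimilarity.** If $X$ has $N_0$ zeros, let $\hat R_X(v)$ be the fraction of its ones that precede its $\lceil vN_0\rceil$-th zero. Put $\hat R_X=0$ if $X$ is constant. Define
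$$D_0(X,\tilde X)=\|\hat R_X-\hat R_{\tilde X}\|_\infty .$$

**Aligned dissimilarities.** Let $\Lambda=(\log n)^2$, and let $b\in[8\Lambda,N]$ be a power of two. Cut $\{1,\dots,N\}$ into consecutive *bins* of length $b$. Group the bins into $J=N/(bk)$ consecutive *blocks* of $k$ bins, where $k$ is the largest power of two not exceeding $\min(b/\Lambda,N/b)$.

An *alignment* is a vector $\tau\in\mathbb Z^J$ with $\tau_1=\tau_J=0$ and $|\tau_{j+1}-\tau_j|\le1$. The aligned word is $X^\tau_i=X_{i+b\tau_j}$ for $i$ in block $j$. Thus an alignment may skip or repeat one bin at each block boundary. Define
$$Q_b(X,\tilde X)=\frac1{Nb\varrho^2}\sum_{\text{bins }I}\ \sum_{\substack{i,i'\in I\\ i\ne i'}}(X_i-\tilde X_i)(X_{i'}-\tilde X_{i'}),\qquad D_b(X,\tilde X)=\min_{\tau,\tilde\tau}Q_b(X^\tau,\tilde X^{\tilde\tau}).$$
Dynamic programming computes $D_b$ in polynomial time.

**Calibration.** Let $\mathcal D$ be a finite family of symmetric dissimilarities. Call a set of $B$ batches *separated* if, for some $D\in\mathcal D$, every pair of words on the same side of the set has smaller $D$ than every pair on opposite sides. Let $\pi$ be the fraction of the $\binom{2B}{B}$ sets that are separated. The associated test of level $\alpha'$ rejects if the period-0 batches form a separated set. Otherwise it rejects with probability $(\alpha'-\pi)/(1-\pi)$.

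**Algorithm 1.** Fix $\alpha\in(0,1)$ and put $\alpha'=1-\sqrt{1-\alpha}$.

1. On one half of the units, run this test with $\mathcal D=\{D_0\}$ and the smallest $B\ge2$ satisfying $\alpha'\binom{2B}B\ge2$.
2. On the other half, run it with all the $D_b$ and the smallest $B\ge2$ satisfying $\alpha'\binom{2B}B\ge2\log_2(n+m)$.
3. Reject if either test rejects.

If the samples are too small to form words, reject with probability $\alpha$.

### 3.2 Finite-sample guarantee under the null hypothesis

**Theorem 3.1 (Exact level).** *For all $m\ge n$, every point of $\mathcal M_0$, and any dependence between the periods, Algorithm 1 rejects with probability exactly $\alpha$.*

### 3.3 Power under local alternatives

**Theorem 3.2 (Adaptive power).** *Let $n\to\infty$ with $m\ge n$, and allow any dependence between the periods.*

*(a) For every $s>0$ and $L>1$, the power of Algorithm 1 tends to one uniformly over the points of $\mathcal M^s(L)$ at which*
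$$\Delta_{\rm null}\ge\epsilon_{\rm null}(\log n)^3\quad\text{or}\quad\Delta_{\rm eff}\ge\epsilon_{\rm eff}(\log n)^3 .$$

*(b) Its power tends to one at every fixed point of $\mathcal M\setminus\mathcal M_0$. It also tends to one along every sequence with uniformly bounded $r_0,r_1$ and $\sqrt n\,\|R_1-R_0\|_\infty\to\infty$.*

Part (b) gives root-$n$ sensitivity in Kolmogorov distance. The next theorem shows that part (a) cannot be improved, even by tests that know $s$ and need only be valid at smooth nulls.

**Theorem 3.3 (Lower bounds).** *Fix $s>0$ and $L>1$. Let $n\to\infty$ with $m\ge n$, and let the periods be independent. Consider any tests of level $\alpha$ on $\mathcal M_0\cap\mathcal M^s(L)$, and any $\delta_n\to0$. Their worst-case power is at most $\alpha+o(1)$ on each of the sets*
$$\mathcal M^s(L)\cap\{\Delta_{\rm null}\ge\epsilon_{\rm null}(\log n)^{-10}\},\qquad \mathcal M^s(L)\cap\{\Delta_{\rm eff}\ge\delta_n\epsilon_{\rm eff}\}.$$

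Here is a heuristic for the new exponent. Empirical ranks wander like a Brownian bridge, so at resolution $h$ two words stay in register only over a stretch of length $mh^2$. Within such a stretch, a common signal of amplitude $\epsilon$ can be recognized when $n^2h\,\epsilon^4\cdot mh^2\gtrsim1$. Setting $\epsilon=h^s$ gives $(n^2m)^{-s/(4s+3)}$.

Above this threshold, the alignment recovers the registration block by block. Below it, one might still hope to add up weak evidence over many blocks. The lower bound rules this out with a signal for which the evidence from each block is smaller than any prescribed power of $1/n$.

### 3.4 Several periods

Let $m=n$, and suppose we observe independent cross-sections in $T$ periods before treatment and $T$ periods after. Each period has its own control law. The relative density is $r_0$ in every earlier period and $r_1$ in every later one, and the null is $r_0=r_1$. We compute $\Delta_{\rm null}$ from the two periods adjacent to treatment.

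Form $B$ words in each period, with $B$ and $N$ as in Step 2. Collect the $j$th words of the earlier periods into one list, and likewise for the later periods. This gives $2B$ lists. For two lists with words $X^1,\dots,X^{2T}$ in total, put
$$D_b=\min_{\tau^1,\dots,\tau^{2T}}\frac1{(2T)^2}\sum_{t,t'}Q_b\big((X^t)^{\tau^t},(X^{t'})^{\tau^{t'}}\big).$$
Calibrate as before, at level $\alpha$.

**Theorem 3.4 (Saturation).** *This test is exact. Fix $s\le3/4$, $L>1$ and $A>0$, let $T\le n^A$, and put*
$$\epsilon_T=\max\{(n^3T)^{-\frac s{4s+3}},\ n^{-\frac s{s+1}}\}.$$
*Over relative densities with $C^s$ norm at most $L$, its power tends to one uniformly when $\Delta_{\rm null}\ge\epsilon_T(\log n)^3$. Every level-$\alpha$ test has worst-case power at most $\alpha+o(1)$ over $\Delta_{\rm null}\ge\epsilon_T(\log n)^{-10}$.*

With known control laws the rate would be $(nT)^{-2s/(4s+1)}$, which improves indefinitely. Here every period brings a new drift, and the gain stops at $T=n^{s/(s+1)}$.

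### 3.5 Multivariate outcomes

Now let outcomes lie in $\mathbb R^d$, and let the joint law of the two periods have a density in each group. Call a pair of joint laws a *null* if $\mu_t^*\ll\mu_t$ and one map $\theta$ satisfies $\theta_\#\mu_0=\mu_1$ and $\theta_\#\mu_0^*=\mu_1^*$, where $\theta$ is a smooth diffeomorphism and the gradient of a convex function.

**Theorem 3.5 (No exact multivariate test).** *Let $d\ge2$, and fix any $m,n$. A test that rejects with probability $\alpha$ at every null does so at every pair of absolutely continuous laws. In particular, every unbiased level-$\alpha$ test has power identically $\alpha$.*

The obstruction is topological. In $\mathbb R^d$ with $d\ge2$, finitely many pairs of points can be joined by disjoint arcs. On the line they cannot, and ranks exploit this.

## 4 Conclusion

For scalar outcomes, the no-effect hypothesis of distributional DiD has an exact test with minimax power up to logarithms. The unknown drift costs nothing in rate when the density ratio is smooth enough or the control group is large enough. Otherwise the rate is set by the ability to keep two rank sequences in register.

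The logarithmic gaps remain open. Batching loses efficiency in the constants, and we have not studied the test numerically. For large $T$, we do not know whether the rate of Theorem 3.4 can be attained in polynomial time.

## Supplement: Proofs

Constants $c,C>0$ may depend on $s,L,\alpha,A$, and $\|\cdot\|$ is the $L^2[0,1]$ norm. In asymptotic statements $n$ is large. Besides the Bernstein, Hoeffding and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities, we use two results.

- **Rosenthal** (Johnson, Schechtman and Zinn, 1985). For independent centered $V_i$ and $p\ge2$,
$$\Big\|\sum V_i\Big\|_{L^p}\le Cp\Big\{\Big(\sum EV_i^2\Big)^{1/2}+\Big(\sum E|V_i|^p\Big)^{1/p}\Big\}.$$
- **Hanson–Wright** (Rudelson and Vershynin, 2013). Let $\xi_i$ be independent, centered and bounded by one, and let $H$ be a matrix with zero diagonal. With probability at least $1-2e^{-x}$,
$$|\xi^\top H\xi|\le C(\|H\|_F\sqrt x+\|H\|_{\rm op}\,x).$$

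### S.1 Proof of Theorem 3.1

Outcomes are almost surely in the same order as their control ranks. These ranks are uniform for controls and have density $r_t$ for treated units. So the law of a word depends only on $r_t$. Different batches use different units, and under $H_0$ the $2B$ words are therefore i.i.d.

If $D$ separates a set, the same-side pairs are the $B(B-1)$ pairs with the smallest values of $D$. Thus each $D$ separates at most one set and its complement, which gives $\pi\le2|\mathcal D|/\binom{2B}B\le\alpha'$.

The fraction $\pi$ is invariant under permutations of the words. By exchangeability, the period-0 batches are separated with conditional probability $\pi$ given $\pi$. Each step therefore rejects with probability $\alpha'$. The two steps are independent, and $1-(1-\alpha')^2=\alpha$. ∎

### S.2 Three lemmas on alignment

We have $B=O(\log\log n)$, $N\asymp m/B$ and $\varrho N\asymp n/B$. A batch runs out of units with probability at most $e^{-cn/B}$. At a cost of $o(1)$, we may therefore treat each word as formed from $N$ i.i.d. draws from $(1-\varrho)\mu_t+\varrho\mu_t^*$.

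A unit with control rank $v$ has *pooled rank* $u_t(v)=(1-\varrho)v+\varrho R_t(v)$. The pooled ranks in a word are i.i.d. uniform. Given their order statistics $U_{(i)}$, the letters are independent Bernoulli variables with means $\varrho f_t(U_{(i)})$, where
$$f_t\circ u_t=\frac{r_t}{1-\varrho+\varrho r_t}. \tag{2}$$
On $\mathcal M^s(L)$ we have $1/2\le u_t'\le L$, so $f_t$ has $C^s$ norm at most $C$.

Put $h=b/N$ and $\nu=\varrho b$. For $i$ in block $j$, write $U_i^\tau=U_{(i+b\tau_j)}$. Note that $k\ge8$ when $J>1$.

**Lemma S.1.** *With probability at least $1-n^{-A-1}$, a word has the following properties.*

*(a) For every alignment $\tau$ there is an increasing piecewise linear bijection $\gamma$ of $[0,1]$ with $|U_i^\tau-\gamma(x)|\le Ch$ for all $i$ and $x\in((i-1)/N,i/N]$. If $J>1$ its slopes are within $2/k$ of one. If $J=1$ it is the identity.*

*(b) Some alignment satisfies $|U_i^\tau-i/N|\le Ch$ for all $i$.*

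*(c) $|U_{(i)}-i/N|\le C\sqrt{\log n/N}$ for all $i$.*

*Proof.* By Bernstein's inequality and a union bound, with the stated probability every interval $I$ contains $N|I|+O(\sqrt{N|I|\log n}+\log n)$ of the ranks. This gives (c). Since $bk\le b^2/\Lambda$, the error is $o(b)$ for intervals of length at most $3hk$.

For (a), interpolate linearly through $(0,0)$, $(1,1)$ and the points $(j/J,U^\tau_{jbk})$, $0<j<J$. Consecutive nodes are between $bk-b$ and $bk+b$ ranks apart, so their heights differ by an amount within $2h$ of $hk=1/J$. This gives the slope bound. Inside block $j$,
$$U_i^\tau=U^\tau_{jbk}-(jbk-i)/N+o(h),$$
which gives the approximation.

For (b), let $\iota(x)$ count the ranks below $x$. The function $\iota(x)-Nx$ vanishes at 0 and 1, and changes by $o(b)$ across a block. Let $\tau_j$ be the integer nearest to $(\iota(x_j)-Nx_j)/b$, where $x_j=(j-1)/J$. This is an alignment, and $i+b\tau_j=\iota(i/N)+O(b)$ throughout block $j$. ∎

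**Lemma S.2.** *Let $\gamma,\tilde\gamma$ be increasing piecewise linear bijections of $[0,1]$ with slopes within $\delta\le1/4$ of one. On $\mathcal M^s(L)$,*
$$\Delta_{\rm null}\le C\|f_0\circ\gamma-f_1\circ\tilde\gamma\|+C\delta .$$
*Moreover, on all of $\mathcal M$ and for $1\le\kappa\le2$,*
$$2\Delta_{\rm null}\ge\Big|\int(r_0-\kappa)_+-\int(r_1-\kappa)_+\Big|. \tag{3}$$

*Proof.* Put $\lambda=\gamma\circ\tilde\gamma^{-1}$, so that $|\lambda'-1|\le C\delta$. On the pooled rank scale, the period-1 treated and control densities are $f_1$ and $(1-\varrho f_1)/(1-\varrho)$. Replace them by
$$(f_0\circ\lambda)\lambda'\quad\text{and}\quad(1-\varrho f_0\circ\lambda)\lambda'/(1-\varrho).$$
These are the period-0 densities moved by one increasing map, so the result lies in $\mathcal M_0$. The total variation cost is at most $C\|f_0\circ\lambda-f_1\|_1+C\delta$.

For (3), note that $\int(r_t-\kappa)_+=\sup_E\{\mu_t^*(E)-\kappa\mu_t(E)\}$. This quantity is 2-Lipschitz in total variation, and it is the same in both periods on $\mathcal M_0$. ∎

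Consider two independent words with profiles $f,\tilde f\in\{f_0,f_1\}$ and alignments $\tau,\tilde\tau$. Let $g$ be the step function with value $g_i=f(U_i^\tau)-\tilde f(\tilde U_i^{\tilde\tau})$ on $((i-1)/N,i/N]$. Let $P$ average a function over the consecutive intervals of length $h$.

**Lemma S.3.** *With probability $1-O(1/n)$, simultaneously for all $\tau,\tilde\tau$,*
$$\Big|Q_b(X^\tau,\tilde X^{\tilde\tau})-\|Pg\|^2+\frac{\|g\|^2}{b}\Big|\le\frac12\|Pg\|^2+C\eta^2,\qquad \eta^2=(\log n)^3\Big(\frac1{\nu\sqrt k}+\frac1{k\nu^2}\Big).$$

*Proof.* Condition on the order statistics. The mean of $Q_b$ is $\|Pg\|^2-\|g\|^2/b$.

Fix a block and its two shifts. There are at most $n^{13}$ such choices. In this block the variables $\xi_i=X_i^\tau-\tilde X_i^{\tilde\tau}-\varrho g_i$ are independent, centered and bounded, with variances at most $C\varrho$. Let $\bar g_I$ be the average of $g$ on bin $I$. The centered contribution of that bin, before normalization, is
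$$2\sum_{i\in I}c_i\xi_i+V_I,\qquad c_i=\nu\bar g_I-\varrho g_i,\qquad V_I=\Big(\sum_{i\in I}\xi_i\Big)^2-\sum_{i\in I}\xi_i^2 .$$

Put $G^2=\nu^2\sum_I\bar g_I^2$, summed over the block. Then $\varrho\sum c_i^2\le2\nu G^2+C\nu^2k$ and $\max|c_i|\le G+C$. By Bernstein's inequality, with probability at least $1-2n^{-15}$ the linear terms total at most
$$\tfrac12G^2+C(\log n)^2(\nu\sqrt k+1)$$
in absolute value.

The $V_I$ are independent and centered, with $EV_I^2\le C\nu^2$. Bernstein's inequality also gives $\|V_I\|_{L^p}\le Cp^2(\nu+1)$. Apply Rosenthal's and Markov's inequalities with $p=15\log n$. With probability at least $1-n^{-15}$,
$$\Big|\sum_IV_I\Big|\le C(\log n)^3(\nu\sqrt k+1).$$

Take a union bound, sum over the $J=1/(hk)$ blocks, and multiply by $1/(Nb\varrho^2)=h/\nu^2$. ∎

### S.3 Proof of Theorem 3.2

**Part (b).** In Step 1, $B$ is constant. On the control rank scale, $\hat R_X$ is the empirical distribution function of the treated composed with the empirical quantile function of the controls. By the DKW inequality, $\|\hat R_X-R_t\|_\infty$ is $o_P(1)$ for fixed $r_t$. It is $O_P(n^{-1/2})$ uniformly over bounded $r_t$. In both cases of (b), $D_0$ separates the periods with probability tending to one.

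**Part (a): bounds on $D_b$.** We work on the events of Lemmas S.1 and S.3 for all $2B$ words, at a single value of $b$ chosen below.

Suppose first that $s\le1$. Lemma S.1(a) gives
$$\|g-(f\circ\gamma-\tilde f\circ\tilde\gamma)\|_\infty\le Ch^s,\qquad\text{and hence}\qquad \|g-Pg\|\le Ch^s. \tag{4}$$
For two words of the same period, the alignments in Lemma S.1(b) give $\|g\|\le Ch^s$. Thus
$$D_b\le C(h^{2s}+\eta^2). \tag{5}$$
For words of different periods, (4) and Lemma S.3 give $Q_b\ge\|g\|^2/4-C(h^{2s}+\eta^2)$ for all alignments. By Lemma S.2,
$$D_b\ge c\Delta_{\rm null}^2-C\big(h^{2s}+\eta^2+k^{-2}\mathbf 1\{J>1\}\big). \tag{6}$$
When $J=1$, both warps are the identity, and we also have
$$D_b\ge c\|f_1-f_0\|^2-C(h^{2s}+\eta^2). \tag{7}$$

For $s>1$ we will always have $h\asymp n^{-2/(4s+1)}$, so that $J=1$. Lemma S.1(c) then gives $\|g-(f-\tilde f)\|_\infty=o(h^s)$, which proves (5).

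For (7), fix a power of two $q\ge s$. On each group of $q$ bins, $f_1-f_0$ is within $Ch^s$ of a polynomial of degree less than $s$. Such a polynomial is determined by its $q$ bin averages. Equivalence of norms in finite dimension gives
$$\|P(f_1-f_0)\|\ge c\|f_1-f_0\|-Ch^s.$$
Since $b\to\infty$, Lemma S.3 yields (7). Lemma S.2 with $\delta=0$ then yields (6).

**Distance from the null.** Choose $b$ so that $h\asymp\epsilon_{\rm null}^{1/s}$. Then $n^2h^{4s+1}\ge c$ and $n^2mh^{4s+3}\ge c$. Since $m\ge n$,
$$(mh^{1+s})^3\ge n^2mh^{4s+3}\ge c.$$
In particular $b\asymp mh/B$ grows polynomially, so it is admissible.

We have $\nu\asymp nh/B$ and $k\asymp\min\{mh/(B\Lambda),1/h\}$. Therefore $k\nu^2\ge ch^{-4s}/(B^3\Lambda)$, and
$$\eta\le CB(\log n)^2h^s,\qquad k^{-1}\mathbf 1\{J>1\}\le CB(\log n)^2h^s .$$
Both are $o(\epsilon_{\rm null}\log^3n)$. By (5) and (6), $D_b$ separates the periods.

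**Effect size.** If $\|R_1-R_0\|_\infty\ge n^{-1/2}\log n$, part (b) applies. Otherwise
$$\|u_1-u_0\|_\infty=\varrho\|R_1-R_0\|_\infty\le m^{-1/2}\log n.$$
By (2), $r_t$ is a Lipschitz function of $f_t\circ u_t$. Hence
$$\Delta_{\rm eff}\le C\|f_1-f_0\|+C(m^{-1/2}\log n)^{\min(s,1)}\le C\|f_1-f_0\|+C\epsilon_{\rm eff}\log n .$$
Choose $h\asymp\max\{n^{-2/(4s+1)},m^{-1/2}\log^2n\}$. Then $J=1$ and $k=1/h$, and both $h^s$ and $\eta$ are at most $C\epsilon_{\rm eff}\log^2n$. By (5) and (7), $D_b$ separates the periods. ∎

### S.4 Proof of Theorem 3.3

Fix smooth functions $\psi,\zeta$ supported in $(0,1)$ with the following properties:

- $\int\psi=0$, $-1/2\le\psi\le1$, and $\psi=1$ on some interval;
- $\zeta=1$ on $[1/4,3/4]$.

We prove the main construction for $T$ periods on each side of treatment, so that it also serves Theorem 3.4.

**Proposition S.4.** *Fix $s\le3/4$, $L>1$ and $A,c_0>0$. Let $n\le m\le n^4$ and $1\le T\le n^A$. Suppose*
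$$n^{c_0}/m\le h_*\le m^{-1/2},\qquad \min\{n^2mT\,h_*^{4s+3},\ nm\,h_*^{2s+2}\}\le1 .$$
*There are two priors, both on relative densities of $C^s$ norm at most $L$, whose data laws are at total variation distance $o(1)$. The first is supported on the null. Under the second, $\Delta_{\rm null}\ge h_*^s(\log n)^{-10}$ with probability tending to one.*

*Proof.* **Step 1: a smooth envelope.** Put $M=2\lceil(A+10)\log_2n\rceil$ and $S=4M^2$. Let $(w_j)$ be the law of a sum of $M$ independent uniform variables on $\{-M,\dots,M\}$. It is symmetric and supported on $|j|\le S/4$.

Let $\partial$ denote the forward difference. The difference of one uniform factor has $\ell^1$ norm at most $1/M$, so
$$|\partial^qw|\le M^{-q},\qquad|\partial^q(w*w)|\le M^{-q}\qquad(0\le q\le M). \tag{8}$$
Since $M$ is even, the characteristic function $\hat w$ is nonnegative. It is at least $1/2$ on $|\omega|\le1/S$. Hence $w_0=\max_jw_j\ge1/S$, and for $1\le|j|\le S/4$,
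$$w_0-w_j=\frac1{2\pi}\int_{-\pi}^\pi(1-\cos j\omega)\,\hat w(\omega)\,d\omega\ge cS^{-3}. \tag{9}$$

**Step 2: the priors.** Put $h_0=c_1h_*/S$ and $a=c_1h_0^s$, with $c_1$ small. Divide $[0,1]$ into $J$ blocks of a common length $\ell$ satisfying
$$4\|\zeta'\|^2mh_0^2S^2\le\ell\le8\|\zeta'\|^2mh_0^2S^2 .$$
Let $k=\lfloor\ell/(4Sh_0)\rfloor$, so that $k\asymp mh_*\to\infty$. All blocks are generated independently, and we describe the block $[0,\ell]$.

Let $\sigma_1,\dots,\sigma_k$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. They have mean zero. Define
$$\phi(x)=\sum_{i=1}^k\sigma_i\sum_j(-1)^jw_j\,\psi\Big(\frac{x-\ell/3}{h_0}-iS-j\Big).$$
The $k$ summands have disjoint supports in $[\ell/3,2\ell/3]$.

For each period, draw an independent integer $z\sim w$, and put $\gamma_z(y)=y+zh_0\zeta(y/\ell)$. This is an increasing bijection of the block. The control density is $\gamma_z'$, and the treated density is
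$$(1\pm a\phi\circ\gamma_z)\gamma_z'=\gamma_z'\pm a\phi(\cdot+zh_0).$$
The relative density is thus $1\pm a\phi$, which has $C^s$ norm at most $L$. The first prior uses the plus sign in all periods. The second uses the minus sign after treatment.

**Step 3: distance from the null.** By (9) and the bounds on $\psi$, we have $-\phi\le2w_0-cS^{-3}$ everywhere. On the other hand, each $\sigma_i=2$ makes $\phi=2w_0$ on an interval of length $ch_0$. With probability tending to one, this happens for at least a quarter of the $Jk\asymp1/(Sh_0)$ coefficients. Applying (3) with $\kappa=1+a(2w_0-cS^{-3})$ gives
$$\Delta_{\rm null}\ge c\,aS^{-4}\ge c\,h_*^sS^{-19/4}\ge h_*^s(\log n)^{-10}.$$

**Step 4: reduction to one block and one period.** Replace the sample sizes by independent Poisson variables with means $2m$ and $2n$. The original experiment can be recovered with probability $1-o(1)$, and the blocks become independent.

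Change the sign in one block and one period at a time. There are $JT\le n^{A+4}$ changes, so it suffices to show that each costs $O(\sqrt{S2^{-M}})$ in total variation.

Fix one change. Reveal the shifts and the data of all other periods in that block, and call this information $\mathcal G$. Its joint law with $\sigma$ is unaffected by the change. Given $\mathcal G$, the $\sigma_i$ remain independent, because they affect disjoint regions.

Put $\vartheta=na^2h_0$. The two possible laws of the data on $\sigma_i$ have chi-square divergence at most $e^{CT\vartheta}-1$. Bayes' formula bounds $E\{E(\sigma_i\mid\mathcal G)^2\}$ by a constant times this divergence. Thus, if $\sigma$ and $\tilde\sigma$ are conditionally independent draws given $\mathcal G$,
$$0\le E\sigma_i\tilde\sigma_i=E\{E(\sigma_i\mid\mathcal G)^2\}\le C\min(1,T\vartheta).$$
The pairs $(\sigma_i,\tilde\sigma_i)$ are independent across $i$. For $e\in\{-1,0,1\}$, define
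$$Z_e=2\|\psi\|^2\vartheta\sum_i\sigma_i\tilde\sigma_{i-e},\qquad Z=|Z_{-1}|+|Z_0|+|Z_1|,$$
omitting indices outside $\{1,\dots,k\}$.

The assumption on $h_*$ gives $\vartheta k\min(1,T\vartheta)\le C$, and hence also $\vartheta^2k\le C$. So each $Z_e$ has bounded mean. Each also splits into two sums of independent bounded terms, according to the parity of $i$. Hoeffding's and Hölder's inequalities give
$$E\exp(3Z)\le C. \tag{10}$$

**Step 5: cancellation.** Let $\mathcal L_\pm$ be the likelihood ratio of the period being changed, given $(\sigma,z)$, relative to Poisson processes of constant intensity. For Poisson intensities $\lambda p$ and $\lambda\tilde p$, the inner product of the likelihood ratios is $\exp\{\lambda\int(p-1)(\tilde p-1)\}$.

The function $\gamma_z'-1$ vanishes on the support of every shifted signal. For two parameter values $(\sigma,z)$ and $(\tilde\sigma,\tilde z)$, the inner product is therefore $\exp\{\beta z\tilde z\pm W(\tilde z-z)\}$, with the plus sign when the two signs agree. Here
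$$\beta=\frac{2(m+n)h_0^2\|\zeta'\|^2}{\ell}\le S^{-2},\qquad W(\tau)=2na^2\int\phi(x)\tilde\phi(x+\tau h_0)\,dx .$$
By Cauchy–Schwarz, the squared total variation cost of the change is at most
$$E\big\|E(\mathcal L_+-\mathcal L_-\mid\mathcal G)\big\|_{L^2}^2=4E\big\{e^{\beta z\tilde z}\sinh W(\tilde z-z)\big\}. \tag{11}$$

Because $S$ is even, for integers $|\tau|\le S/2$ we have
$$W(\tau)=(-1)^\tau V(\tau),\qquad V(\tau)=\sum_{e=-1}^1Z_e\,(w*w)(\tau+eS).$$
Fix $\sigma,\tilde\sigma,\tilde z$. Since $\sinh$ is odd, the average over $z$ in (11) is, up to sign,
$$\sum_z(-1)^zH(z)=(-2)^{-M}\sum_z(-1)^z\,\partial^MH(z),\qquad H(z)=w_z\,e^{\beta z\tilde z}\sinh V(\tilde z-z).$$
The equality is summation by parts, applied $M$ times. The last sum has at most $S$ nonzero terms.

By (8), $|\partial^qV|\le ZM^{-q}$ for $q\le M$. On $|z|\le S$ we also have $|\partial^qe^{\beta z\tilde z}|\le3M^{-q}$. Expand $\sinh V$ in powers of $V$, and apply the discrete product rule to the $p+2$ factors in the $p$th term. Using $(p+2)^M\le M!\exp(p+2)$, we get
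$$|\partial^MH|\le3\sum_{p\ge1}\frac{Z^p}{p!}\Big(\frac{p+2}M\Big)^M\le C\sum_{p\ge1}\frac{(3Z)^p}{p!}\le C\exp(3Z).$$
By (10), the quantity (11) is at most $CS2^{-M}$. ∎

**Completion of the proof.** In each case below we exhibit null and alternative priors whose data laws are at total variation distance $o(1)$. This bounds the worst-case power by $\alpha+o(1)$.

*Case $m\ge n^{4/(4s+1)}$.* We use Ingster's construction. Take all four laws uniform under the null. Under the alternative, give $\mu_1^*$ the density
$$1+a\sum_j\sigma_j\psi(x/h-j),$$
with independent fair signs, an integer $1/h\asymp n^{2/(4s+1)}$, and $a=o(h^s)$. The chi-square divergence is at most $\exp(Cn^2a^4h)-1=o(1)$. By (3) with $\kappa=1$, we have $\Delta_{\rm eff}\ge\Delta_{\rm null}\ge ca$. Both claims follow.

*Case $m<n^{4/(4s+1)}$.* Here $s<3/4$. Proposition S.4, with $T=1$ and $h_*=(n^2m)^{-1/(4s+3)}$, proves the claim for $\Delta_{\rm null}$.

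For $\Delta_{\rm eff}$, take any $h=o(m^{-1/2})$ and $a=ch^s$. Let $\phi=\sum_j(-1)^j\psi(x/h-j)$, summed over the bumps lying in $[1/3,2/3]$. Under the null, both control laws are uniform and both treated densities are $1+a\phi$.

For the alternative, change only $\mu_1$, giving it the density $1+h\zeta'$. This costs $O(h\sqrt m)=o(1)$ in total variation, and the quadruple stays in $\mathcal M^s(L)$. On $[0.3,0.7]$ we now have $r_1=1+a\phi(\cdot-h)$. Since $\phi(\cdot-h)=-\phi$ except at the two end bumps, $\Delta_{\rm eff}\ge ch^s$. ∎

### S.5 Proof of Theorem 3.4

Under the null the $2B$ lists are i.i.d., so exactness follows as in Section S.1. The lower bound is Proposition S.4 with $m=n$ and $h_*=\epsilon_T^{1/s}$, which lies between $n^{-1/(s+1)}$ and $n^{-1/2}$.

For the upper bound, choose $h\asymp h_*$. Then $k\asymp nh/(B\Lambda)$ and $J\asymp B\Lambda/(nh^2)$. Condition on the order statistics, and assume the conclusions of Lemma S.1 for all words.

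Fix two lists and a joint alignment of their $2T$ words. Let $G^2$ be the average of $\|g\|^2$ over all $(2T)^2$ ordered pairs of words. By (4), the mean of the averaged $Q_b$ lies between $G^2/2-Ch^{2s}$ and $G^2$.

Write $Q_b(X,\tilde X)=V(X-\tilde X)$. The quadratic form $V$ has zero diagonal, operator norm at most $4/N$, and Frobenius norm at most $4/(N\sqrt h)$. Let $\xi^t$ be the centered letters of the $t$th aligned word, and let $\bar\xi$ be their average over $t$. The centered statistic is a linear form in the letters plus
$$\frac1T\sum_tV(\xi^t)-2V(\bar\xi).$$
Each original letter occurs at most twice in an aligned word. There are at most $3^{2TJ}$ joint alignments. Put $x=C(TJ+\log n)$. The following three bounds hold for all joint alignments, with probability $1-O(1/n)$.

1. The linear form has coefficient vector of squared norm at most $CG^2/(NT)$. By Hoeffding's inequality it is bounded by $G^2/4+Cx/(NT)$.

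2. As a form in the original letters, $V(\bar\xi)$ has zero diagonal, operator norm at most $C/(NT)$, and Frobenius norm at most $C/(NT\sqrt h)$. By Hanson–Wright it is bounded by $C(\sqrt{x/h}+x)/(NT)$.

3. For the unaligned words, Hanson–Wright bounds $T^{-1}\sum_tV(\xi^t)$ by $C\log n/(N\sqrt{Th})$. Aligning a word repeats or omits at most $J$ bins. By Hoeffding's inequality, every bin contributes at most $C\log n/N$ to $V$.

The total error is therefore at most $G^2/4$ plus
$$C\log n\,\Big(\frac1N\sqrt{\frac J{Th}}+\frac JN\Big)\le CB^2(\log n)^3\big\{(n^3Th^3)^{-1/2}+(nh)^{-2}\big\}\le CB^2(\log n)^3h^{2s}.$$

For two lists from the same side of treatment, Lemma S.1(b) provides a joint alignment with $G\le Ch^s$. For lists from opposite sides, half of the pairs compare $f_0$ with $f_1$. By (4) and Lemma S.2, every joint alignment then has
$$G\ge c\Delta_{\rm null}-C(h^s+1/k).$$
Since $1/k\le CB\Lambda h^s$, the statistic $D_b$ separates the two sides when $\Delta_{\rm null}\ge\epsilon_T\log^3n$. ∎

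### S.6 Proof of Theorem 3.5

Let $\Pi$ be the rejection probability minus $\alpha$. It is a continuous polynomial in the two joint densities, viewed as elements of $L^1(\mathbb R^{2d})$.

The polynomial vanishes at every null. It also vanishes when $\mu_t^*\ll\mu_t$ fails but the other null conditions hold. To see this, mix the control law with a vanishing multiple of $\nu\otimes\theta_\#\nu$, where $\nu$ is Gaussian.

Suppose that $\Pi$ has degree $k\ge1$ on the affine space of pairs with unit integrals. Its $k$th derivative is then a nonzero bounded $k$-linear form $\Gamma$ on directions with zero integrals. This form does not depend on the base point, and it equals the $k$-fold finite difference of $\Pi$. We show that $\Gamma=0$.

By multilinearity, we may assume that each of the $k$ directions perturbs only one group. Fix that assignment of indices to groups. Let $\beta^z$ be the uniform density on the cube of side $\varepsilon$ centered at $z\in\mathbb R^{2d}$.

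**Small moves.** Let $z_i=(x_i,y_i)$ for $i\le k$, where the $2k$ points $x_i,y_i\in\mathbb R^d$ are at mutual distance at least $\rho$. Let $z_i'=(x_i',y_i')$ satisfy $|z_i'-z_i|\le c\rho$, and let $\varepsilon\le c\rho$.

Give each group the equal-weight mixture of the bumps at $(x_i,y_i)$ and $(y_i,x_i)$ for its indices $i$, together with one distant bump at a point $(x_0,x_0)$. For a subset $E$ of the indices, move the bump at $z_i$ to $z_i'$ for each $i\in E$.

In both groups, the period-0 marginal is carried to the period-1 marginal by a single map. For $i\in E$, it translates the bump at $x_i'$ to $x_i$ and the bump at $y_i$ to $y_i'$. It fixes all other bumps. Such a map is the gradient of $|x|^2/2$ plus affine functions multiplied by disjoint cutoffs at scale $\rho$. For small $c$, the Hessian is within $1/2$ of the identity.

So $\Pi$ vanishes at all $2^k$ of these pairs. Taking their alternating sum gives
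$$\Gamma(\beta^{z_1'}-\beta^{z_1},\dots,\beta^{z_k'}-\beta^{z_k})=0. \tag{12}$$

**Large moves.** Now suppose only that the $4k$ points $x_i,y_i,x_i',y_i'$ are distinct. Since $d\ge2$, we can join each $x_i$ to $x_i'$ and each $y_i$ to $y_i'$ by pairwise disjoint polygonal arcs. Subdivide the arcs finely and expand by multilinearity. Every resulting term is a small move, so (12) holds for all sufficiently small $\varepsilon$.

**General directions.** Integrate the left side of (12) against arbitrary probability densities $p_i(z_i)$ and $p_i'(z_i')$. The integrand is bounded, and almost everywhere it vanishes for small $\varepsilon$. Also $\int\beta^zp(z)\,dz\to p$ in $L^1$. Letting $\varepsilon\to0$ gives
$$\Gamma(p_1'-p_1,\dots,p_k'-p_k)=0.$$
Such differences span all directions, so $\Gamma=0$, a contradiction. Thus $\Pi$ is constant, and the constant is zero.

Finally, the gradient of a convex function carrying $\mu_0$ to $\mu_1$ is $\mu_0$-almost everywhere unique (McCann, 1995). A small change in $\mu_1^*$ alone therefore turns a null into an alternative, and every null is a limit of alternatives. By continuity, an unbiased level-$\alpha$ test rejects with probability exactly $\alpha$ at every null, so the first assertion applies to it. ∎
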